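# Exchange method for solving discrete Chebyshev approximation problems with the Haar condition in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

*Summary.* The paper describes an exchange method for best uniform approximation on $m$ ordered points by an $n$-parameter family. For any unisolvent family, linear or not, the method decides after at most $n(m-n)$ exchanges whether a prescribed error is attainable. For a linear family with the Haar condition, the best approximation is then found in $O(m^3n^3\log m)$ exact arithmetic operations. More generally, the linear problem is solved in strongly polynomial time whenever its matrix has rank $n$ and no negative minor of order $n$. In contrast, the classical single exchange algorithm, started from a suitable reference, makes $2^{\Omega(n)}$ exchanges even for algebraic polynomials.

*Keywords:* Minimax approximation, Haar condition, exchange algorithm, strongly polynomial algorithm, total positivity.

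*AMS Classification:* 41A50, 65K05, 90C05.

## 1. INTRODUCTION

We consider the problem of discrete Chebyshev approximation, in which a vector $s\in R^n$ is sought that attains

$$h^*=\min_{s\in R^n}\ \max_{i\in M}\,|f_i-a_i^{\mathrm T}s|, \tag{1.1}$$

where $M=\{1,\dots,m\}$ and $m>n$. It is the basic subproblem of nonlinear minimax approximation. Methods of recursive linear programming solve it, with bounds on the step, in every iteration [16]. Methods of recursive quadratic programming add a term $\frac12s^{\mathrm T}Gs$. For the latter subproblem, Lukšan [15] gave a dual method that always introduces the most violated constraint, and proved that it is finite. Its counterpart for $G=0$ is the single exchange algorithm of Remez and Stiefel [3], [22].

A finiteness proof does not tell us how much work is needed. We call an algorithm *strongly polynomial* if its number of arithmetic operations and comparisons is bounded by a polynomial in $m$ and $n$, and if for rational data all intermediate numbers have polynomial length. For arbitrary vectors $a_i$, the search for such an algorithm leads to the corresponding open problem for linear programming. In particular, the dual of the subproblem in [15] contains the minimum norm point problem, to which linear programming reduces in strongly polynomial time [7]; see also [8].

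The vectors arising in approximation are not arbitrary, however. If $a_i$ consists of the values of a Haar system at $t_i$, where $t_1<\dots<t_m$, then (after a possible change of sign of one function)

$$\det[a_{i_1},\dots,a_{i_n}]>0\quad\text{whenever } i_1<\dots<i_n. \tag{1.2}$$

We call (1.2) the *nonsingular case*. In the *singular case*, which includes splines, we assume only that

$$\det[a_{i_1},\dots,a_{i_n}]\ge0\quad\text{whenever } i_1<\dots<i_n,\qquad \operatorname{rank}[a_1,\dots,a_m]=n. \tag{1.3}$$

To our knowledge, no strongly polynomial algorithm has been given for (1.1) under (1.2), even for algebraic polynomials on arbitrary nodes. The classical rates of convergence of exchange algorithms depend on the data [3]. The bounds that are independent of the data are exponential in $n$ [4], [19] or subexponential [11], [17]. The algorithm of Tardos [23] is polynomial in the length of the $a_i$, which suffices for equidistant nodes but not for general ones. Its refinement [5] depends on a scaling-invariant condition number. This number is unbounded on Vandermonde matrices of a fixed size, because the cross-ratios of the nodes are unbounded. The strongly polynomial algorithm of [6] concerns matrices with two nonzero entries in each row or column.

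We treat a slightly more general problem. Given $b_i^-\le b_i^+$ and $w_i\ge0$, we seek

$$h^*=\min\{h\ge0:\ b_i^--hw_i\le a_i^{\mathrm T}s\le b_i^++hw_i,\ i\in M,\ \text{for some } s\}, \tag{1.4}$$

with $h^*=\infty$ if the set is empty. The choice $b_i^\pm=f_i$, $w_i=1$ gives (1.1), and $w_i=0$ gives a fixed constraint. Our results are as follows.

1. For fixed $h$, the constraints can be satisfied or shown to be inconsistent after at most $n(m-n)$ exchanges. This holds under (1.2), and also for nonlinear unisolvent families (Theorem 3.1).
2. Problem (1.4) can be solved in strongly polynomial time under (1.3) (Theorem 4.1). Under (1.2), $O(m^3n^3\log m)$ arithmetic operations suffice (Theorem 3.2).
3. From a suitable initial reference, the classical single exchange algorithm makes exponentially many exchanges on an unweighted polynomial approximation problem (Theorem 5.1).

The idea is to introduce the constraints from left to right and to enforce each of them gradually, keeping the earlier ones satisfied. Every point of alternation then moves only to the right. Section 2 analyses this step, Section 3 contains the algorithm, and Section 4 treats the singular case. Section 5 gives the lower bound.

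This paper was motivated by the principal step of [15], where a single constraint is enforced through a sequence of partial steps. Our step is a parametric one in the sense of [10]. The functions that we maintain are discrete versions of the extremal oscillating functions of Karlin [13]. The closest algorithm known to us is O'Rourke's method for fitting a straight line through intervals [20], which uses the monotone movement of the contact points for $n=2$. The search over $h$ is Megiddo's parametric search [18].

All arithmetic is exact. We make no claim about subproblems with $G\ne0$, about the multiple exchange algorithm, or about rational functions, which do not form a unisolvent family.

## 2. ANALYSIS OF THE PRINCIPAL STEP

In this section we identify an approximating function with the vector $p\in R^m$ of its values. We write $\sigma_j=(-1)^{n-j}$ for $0\le j\le n$.

**Definition 2.1.** *A set $P\subset R^m$ is unisolvent of order $n$ if the following conditions hold.*

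(U1) *Arbitrary values at any $n$ indices are attained by some $p\in P$.*

(U2) *If $p,p'\in P$ and $\sigma_j(p_{y_j}-p'_{y_j})\ge0$ for some indices $y_0<\dots<y_n$ and all $j$, then $p=p'$.*

This is the discrete form of the $n$-parameter families of [24]. The set $P$ need be neither linear nor convex. The interpolant in (U1) is unique. Indeed, if $p$ and $p'$ agree at $n$ indices, we add any further index and apply (U2), interchanging $p$ and $p'$ if necessary.

**Lemma 2.1.** *If (1.2) holds, then $P=\{(a_i^{\mathrm T}s)_{i\in M}:s\in R^n\}$ is unisolvent of order $n$.*

Proof. Condition (U1) is clear. Let $\Delta_j>0$ be the determinant of $a_{y_0},\dots,a_{y_n}$ with $a_{y_j}$ omitted. Then $\sum_j\sigma_j\Delta_ja_{y_j}=0$, so that $\sum_j\Delta_j\sigma_j(p_{y_j}-p'_{y_j})=0$. If no term is negative, all terms vanish, and hence $p=p'$. □

Let $P$ be unisolvent of order $n$. We seek $p\in P$ such that

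$$b_i^-\le p_i\le b_i^+,\qquad i\in M, \tag{2.1}$$

where $b_i^-\le b_i^+$. For $\sigma=\pm1$, the symbol $b_i^\sigma$ denotes the bound with that sign. Inconsistency will be recognized by the following form of the theorem of de la Vallée Poussin.

**Lemma 2.2.** *Let $p\in P$, let $y_0<\dots<y_n$, and let $\eta_0,\dots,\eta_n$ be alternating signs. Suppose that $\eta_jp_{y_j}\ge\eta_jb_{y_j}^{\eta_j}$ for all $j$, with strict inequality at least once. Then no member of $P$ satisfies (2.1).*

Proof. A solution $p'$ would satisfy $\eta_j(p_{y_j}-p'_{y_j})\ge0$ for all $j$, and $p'\ne p$. This contradicts (U2). □

The principal step starts from indices $x_1<\dots<x_{n-1}<k$ and a member $p\in P$ such that

$$\begin{aligned}&b_i^-\le p_i\le b_i^+ &&\text{for all } i<k,\\ &p_{x_j}=b_{x_j}^{\sigma_j}&&\text{for } 1\le j\le n-1,\\ &p_k>b_k^+.\end{aligned} \tag{2.2}$$

Let $Z=\{x_1,\dots,x_{n-1}\}$. For $i<k$, $i\notin Z$, let $j(i)$ be the number of elements of $Z$ smaller than $i$, and put $\tau_i=\sigma_{j(i)}$. Put also $\tau_k=+1$.

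**Lemma 2.3.** *Let $q,q'\in P$ agree on $Z$, and let $q_k>q'_k$. Then $\tau_iq_i<\tau_iq'_i$ for all $i<k$, $i\notin Z$.*

Proof. Arrange $Z\cup\{i,k\}$ as $y_0<\dots<y_n$. Then $i=y_{j(i)}$ and $k=y_n$. If $\tau_i(q_i-q'_i)\ge0$, then (U2) gives $q=q'$, a contradiction. □

Thus, when we decrease $p_k$ while keeping the values on $Z$, each other component $p_i$, $i<k$, moves towards the bound $b_i^{\tau_i}$. For $i\le k$, $i\notin Z$, let $p^{(i)}\in P$ agree with $p$ on $Z$ and take the value $b_i^{\tau_i}$ at $i$. Choose $l$ so that

$$p_k^{(l)}=\max\{p_k^{(i)}:\ i\le k,\ i\notin Z\}, \tag{2.3}$$

taking the largest such index in the case of a tie.

**Theorem 2.1.** *Let (2.2) hold and let $\bar p=p^{(l)}$. Then $\bar p$ satisfies the bounds at all indices $i<k$, and one of the following cases occurs.*

(a) *$l=k$, and $\bar p_k=b_k^+$.*

(b) *$l<k$ and $j(l)\ge1$. Then $l>x_{j(l)}$, and (2.2) holds for $\bar p$ after $x_{j(l)}$ is replaced by $l$.*

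(c) *$l<k$ and $j(l)=0$. Then (2.1) has no solution in $P$.*

Proof. Let $i<k$, $i\notin Z$. By Lemma 2.3 and the uniqueness of interpolation, a member $q$ that agrees with $p$ on $Z$ satisfies $\tau_iq_i\le\tau_ib_i^{\tau_i}$ if and only if $q_k\ge p_k^{(i)}$. Taking $q=\bar p$, we see from (2.3) that $\bar p$ satisfies this bound. Taking $q=p$, we get $p_k\ge p_k^{(i)}$. Since also $p_k>p_k^{(k)}$, it follows that $\bar p_k\le p_k$. Hence $\tau_i\bar p_i\ge\tau_ip_i$, so that the opposite bound at $i$ remains satisfied as well. The values on $Z$ have not changed. This proves the first assertion.

If $l=k$, we have (a). Otherwise the rule for ties gives $\bar p_k>p_k^{(k)}=b_k^+$.

Suppose $j=j(l)\ge1$. Then $x_j$ is the nearest element of $Z$ to the left of $l$, and $\bar p_l=b_l^{\sigma_j}$. The replacement therefore preserves both the order of the indices and the signs required in (2.2). This is (b).

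Suppose $j(l)=0$. Then Lemma 2.2 applies to $\bar p$ and the indices $l<x_1<\dots<x_{n-1}<k$ with the signs $\sigma_0,\dots,\sigma_n$. This is (c). □

The proof nowhere requires $\bar p\ne p$. Steps of zero length therefore need no special treatment.

## 3. ALGORITHM OF THE EXCHANGE METHOD

We now assemble the principal steps into an algorithm for (2.1).

**Algorithm 3.1.**

*Step 1.* Set $x_j:=j$ for $1\le j\le n$, and $k:=n$. Find $p\in P$ with $p_j=b_j^{\sigma_j}$ for $1\le j\le n$.

*Step 2.* If $k=m$, stop: $p$ is a solution. Otherwise set $k:=k+1$. If $p_k<b_k^-$, stop: there is no solution. If $b_k^-\le p_k\le b_k^+$, repeat Step 2.

*Step 3.* Determine $l$ from (2.3), with $Z=\{x_1,\dots,x_{n-1}\}$, and set $p:=p^{(l)}$.

*Step 4.* If $l=k$, set $x_n:=k$ and go to Step 2. If $l<k$ and $j(l)\ge1$, set $x_{j(l)}:=l$ and go to Step 3. Otherwise stop: there is no solution.

Each change of an index $x_j$ in Step 4 is called an *exchange*.

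**Theorem 3.1.** *Let $P$ be unisolvent of order $n$. Algorithm 3.1 finds a solution of (2.1), or correctly states that there is none, after at most $n(m-n)$ exchanges and $O(m^2n)$ interpolations.*

Proof. Whenever Step 2 is entered, we have $x_1<\dots<x_n\le k$ and $p_{x_j}=b_{x_j}^{\sigma_j}$ for all $j$, and $p$ satisfies the bounds at all indices up to $k$. This is true after Step 1, and it is preserved by Theorem 2.1.

If $p_k<b_k^-$ at the new index $k$, then Lemma 2.2 applies to $x_1,\dots,x_n,k$ with the signs $\sigma_1,\dots,\sigma_n,-1$. If $p_k>b_k^+$, then (2.2) holds, and Theorem 2.1 justifies Steps 3 and 4. Hence all conclusions are correct.

Every exchange increases one of the indices $x_j$, and no index ever decreases. Since $j\le x_j\le m-n+j$, there are at most $n(m-n)$ exchanges. Each pass through Step 3 needs at most $m$ interpolations and is followed by an exchange or by termination. □

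For a nonlinear unisolvent family, we can apply the algorithm with $b_i^\pm=f_i\pm h$ and bisect in $h$. Starting from a member with error $F>\varepsilon$, we obtain an error within $\varepsilon$ of the infimum after at most $n(m-n)\lceil\log_2(F/\varepsilon)\rceil$ exchanges. In the linear case the bisection can be replaced by an exact search.

**Lemma 3.1.** *Under (1.2), Algorithm 3.1 can be carried out in $O(m^2n^2)$ arithmetic operations.*

Proof. We keep the tableau that expresses all vectors $a_i$ in a basis chosen from among them. By (1.2), any $n$ of them form a basis. The initial tableau costs $O(mn^2)$ operations, and replacing one basis vector costs $O(mn)$.

In Step 3 we use the basis indexed by $Z\cup\{k\}$. The tableau then contains the vector $d\in P$ that vanishes on $Z$ and has $d_k=1$. We have

$$p^{(i)}=p-\alpha_id,\qquad \alpha_i=\frac{p_i-b_i^{\tau_i}}{d_i}, \tag{3.1}$$

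so that $l$ minimizes $\alpha_i$. There are $O(mn)$ changes of basis and $O(mn)$ passes through Step 3. □

**Theorem 3.2.** *Under (1.2), problem (1.4) can be solved in $O(m^3n^3\log m)$ arithmetic operations and comparisons. It can also be solved in strongly polynomial time.*

Proof. For $h\ge0$, let $T(h)$ denote the run of Algorithm 3.1 with the bounds $b_i^\pm\pm hw_i$. It finds a solution if and only if $h\ge h^*$. If $T(0)$ succeeds, we are done. Otherwise we maintain numbers $h_1<h^*\le h_2$, starting with $h_1=0$ and $h_2=\infty$.

We carry out $T(h)$ with $h$ as an indeterminate ranging over the open interval $(h_1,h_2)$. The tableaux do not depend on $h$. By (3.1), the components of $p$ and the numbers $\alpha_i$ are affine functions of $h$. Hence every decision depends on the sign of an affine function.

If such a function has an isolated zero $\rho\in(h_1,h_2)$, we perform the ordinary run $T(\rho)$. We set $h_2:=\rho$ if it succeeds and $h_1:=\rho$ if it fails. The sign is then constant on the new interval, and we continue.

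At the end, the run $T(h)$ is the same for all $h\in(h_1,h_2)$. This interval contains values smaller than $h^*$, so that the run fails on the whole interval. Therefore $h^*=h_2$. If $h_2<\infty$, the run $T(h_2)$ yields an optimal vector $s$.

Let us count the auxiliary runs. Step 2 requires $O(m)$ of them in total. In Step 3 we select the least of at most $m$ affine functions, using the pruning device of [19]. We arrange the candidates in pairs and compute the crossing point of each pair. One run at the median of the crossing points lying in $(h_1,h_2)$ decides the comparison in at least half of the pairs. The losers are discarded. Thus $O(\log m)$ runs suffice for each pass through Step 3, and $O(mn\log m)$ runs suffice altogether. Lemma 3.1 gives the stated number of operations.

It remains to control the length of the numbers. Each comparison in Algorithm 3.1 determines on which side of one bound the interpolant of $n$ other bounds lies. For the comparisons in (2.3), this follows from Lemma 2.3. Up to a known sign, such a comparison tests

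$$D_1+hD_2, \tag{3.2}$$

where $D_1$ and $D_2$ are determinants of order $n+1$ with rows of the form $(a_i^{\mathrm T},b_i^\pm)$ and $(a_i^{\mathrm T},\pm w_i)$, respectively. Every trial value $\rho$ is a quotient $-D_1/D_2$ of this kind. We may therefore store only indices and compute the determinants from the original data whenever they are needed. Gaussian elimination does this in strongly polynomial time [9]. The final vector $s$ is obtained by Cramer's rule. □

## 4. ANALYSIS OF THE SINGULAR CASE

If some minors vanish, the interpolation required in Step 3 may be impossible. We remove this difficulty by the classical smoothing with a Gaussian kernel [12], carried out symbolically. For $0<\varepsilon<1$, put

$$a_i(\varepsilon)=\sum_{j\in M}\varepsilon^{2(i-j)^2}a_j,\qquad b_i^\pm(\varepsilon)=b_i^\pm\pm\varepsilon. \tag{4.1}$$

**Lemma 4.1.** *If the vectors $a_i$ satisfy (1.3), then the vectors $a_i(\varepsilon)$ satisfy (1.2).*

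Proof. The matrix with entries $\varepsilon^{2(i-j)^2}$ arises by positive row and column scaling from the matrix with entries $\xi_i^{\,j}$, where the numbers $\xi_i=\varepsilon^{-4i}$ are positive and increasing. Its minors are thus positive multiples of generalized Vandermonde determinants, which are positive [12]. By the Cauchy–Binet formula, each determinant in (1.2) for the vectors $a_i(\varepsilon)$ is a combination, with positive coefficients, of all the determinants in (1.3). These are nonnegative and not all zero. □

**Theorem 4.1.** *Under (1.3), problem (1.4) can be solved in strongly polynomial time.*

Proof. We apply the procedure of Theorem 3.2 to the data (4.1), treating $\varepsilon$ as an arbitrarily small positive number. The determinants in (3.2) are now polynomials in $\varepsilon$ of degree $O(nm^2)$. Their coefficients can be computed in strongly polynomial time by evaluation at integer points and interpolation.

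Every decision, including the comparison of two trial values, depends on the signs of such polynomials or of sums of products of two of them. For small $\varepsilon$, the sign of a polynomial is that of its lowest nonzero coefficient. The resulting run is therefore the true run for all sufficiently small $\varepsilon>0$. It either states that the perturbed problem is inconsistent, or gives its solution $(s(\varepsilon),h(\varepsilon))$ in the form of rational functions.

Suppose (1.4) has a solution $(s^*,h^*)$. Since $a_i(\varepsilon)=a_i+O(\varepsilon^2)$, while the bounds have been relaxed by $\varepsilon$, this pair is feasible for the perturbed problem when $\varepsilon$ is small. Hence $0\le h(\varepsilon)\le h^*$.

Conversely, suppose that the perturbed problem is consistent and $h(\varepsilon)$ stays bounded as $\varepsilon\to0$. Then all the numbers $a_i(\varepsilon)^{\mathrm T}s(\varepsilon)$ stay bounded. Since the $a_i$ span $R^n$, so does $s(\varepsilon)$. A bounded rational function has a limit, and the limit of $(s(\varepsilon),h(\varepsilon))$ is feasible for (1.4).

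Thus (1.4) is consistent exactly when the perturbed problem is consistent with bounded $h(\varepsilon)$, and in that case the limit is optimal. Both the boundedness and the limit can be read from the lowest coefficients. □

**Corollary 4.1.** *Given the values of the basis functions at the nodes, the following problems can be solved in strongly polynomial time.*

(a) *Best uniform approximation on a finite set, with positive weights, by a Haar system on an interval or by splines with fixed knots.*

(b) *Problem (1.1) with finite lower and upper bounds on the components of $s$, provided that no minor of any order of the matrix with rows $a_i^{\mathrm T}$ is negative.*

Proof. (a) Positive weights multiply $a_i$ and $f_i$, and they preserve the signs of the minors. Haar systems satisfy (1.2). The collocation matrix of B-splines has no negative minor [2]. After dependent B-splines are omitted, it satisfies (1.3), unless the problem is one of interpolation.

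(b) We use the embedding described in [21]. Place the vectors $(-1)^{j-1}e_j$, $j=n,n-1,\dots,1$, before $a_1$, where the $e_j$ are the unit vectors. Expanding along these vectors in turn, we see that each maximal minor of the enlarged matrix equals either $1$ or a minor of the original matrix. Hence (1.3) holds. We give the new vectors the prescribed bounds, with the appropriate signs, and take $w_i=0$ for them. □

The problem in (b) is the subproblem of recursive linear programming [16] for a totally nonnegative Jacobian matrix.

## 5. ANALYSIS OF THE GREATEST ERROR RULE

It is natural to ask whether the Haar condition already makes the classical algorithm polynomial. For polynomials $p$ of degree less than $n$, that algorithm works as follows. A *reference* is a set of $n+1$ nodes. One finds $p$ and $h$ such that the error $f-p$ takes the values $\pm h$ alternately on the reference. If $|f-p|\le h$ at all nodes, the algorithm stops. Otherwise a node of greatest absolute error enters the reference, and one node leaves so that the signs of the error still alternate.

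We first study a switching process in the spirit of the deformed cubes of [1], [14]. We then realize it by polynomials.

Let numbers $c_k$ and $0<\delta_k<1$ be given for $1\le k\le N$. A *state* is a vector $\theta$ with $\theta_k\in\{1,\delta_k\}$. Let $\theta_k'$ denote the other of these two values, and define

$$C_{N+1}=0,\qquad C_k=\theta_k(c_k-C_{k+1}),\qquad V_k=(\theta_k'-\theta_k)(c_k-C_{k+1}). \tag{5.1}$$

The process starts from $\theta=(1,\dots,1)$. As long as some $V_k$ is positive, it replaces $\theta_k$ by $\theta'_k$ for the least such $k$.

**Lemma 5.1.** *For every even $N\ge2$ there are rational numbers $c_k,\delta_k$ of length $O(N)$ such that the process makes at least $2^{N/2}-1$ switches, and no $V_k$ vanishes in any state visited.*

Proof. Let $W_k$ be the list consisting of the initial value of $C_k$ and its values after all switches of indices not smaller than $k$. A switch of $k$ does not affect the larger indices, and it takes precedence over them. Hence $W_k$ is obtained from $W_{k+1}$ by the following rule.

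> For each entry $C$ of $W_{k+1}$, write $\theta_k(c_k-C)$. The preferred value of $\theta_k$ is $1$ if $C<c_k$, and $\delta_k$ if $C>c_k$. If $\theta_k$ is not the preferred value, switch it and write $\theta_k(c_k-C)$ again.

We can thus choose the parameters in order of decreasing $k$.

We say that a list has *rank $r$* with respect to $(c,a,b)$ if two conditions hold. First, $0<a\le|C-c|\le b$ for all its entries $C$. Second, it has a subsequence of $2^{r+1}$ entries lying alternately above and below $c$, the first one above.

Take $c_N=-1$, $c_{N-1}=-\frac34$ and $\delta_N=\delta_{N-1}=\frac12$. Then $W_N=(-1,-\frac12)$ and $W_{N-1}=(\frac14,-\frac14,-\frac18)$. The latter list has rank $0$ with respect to $(0,\frac18,\frac14)$.

Suppose that $W_{k+2}$ has rank $r$ with respect to $(c,a,b)$. Take $c_{k+1}=c$ and $\delta_{k+1}=a/(4b)$. Every entry of $W_{k+1}$ is then *low* (in $[-b,-a]$), *small* (in $[-a/4,a/4]$) or *high* (in $[a,b]$).

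A maximal run of entries of $W_{k+2}$ above $c$ is entered with $\theta_{k+1}=1$. It produces one low entry followed by at least one small entry, and nothing else. A subsequent run below $c$ produces a small entry followed by high entries. Therefore $W_{k+1}$ contains $2^r$ disjoint segments, each consisting of a low entry, one or more small entries, and a high entry.

Now take $c_k=-3a/4$ and $\delta_k=\frac18$, and put $\bar c=-3a/16$. The entries written into $W_k$ are as follows.

| Entry of $W_{k+1}$ | $\theta_k$ | Entry of $W_k$ | Position relative to $\bar c$ |
|---|---|---|---|
| low | either | positive | above |
| small | $1$ | at most $-a/2$ | below |
| small | $1/8$ | in $[-a/8,-a/16]$ | above |
| high | either | at most $-7a/32$ | below |

In each segment, the low entry leaves $\theta_k=1$, and the first small entry causes a switch. The segment therefore produces, in this order, entries above, below, above and below $\bar c$. Thus $W_k$ has rank $r+1$ with respect to $(\bar c,a/32,2b)$.

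By induction, $W_1$ has rank $N/2-1$, so that it has at least $2^{N/2}$ entries. No $c_k$ occurs in $W_{k+1}$, and hence no $V_k$ vanishes. The bound on the lengths follows from the formulae for the parameters. □

**Theorem 5.1.** *Let $N\ge2$ be even, $n=3N+1$ and $m=4N+2$. There are $m$ rational nodes, rational data of length polynomial in $N$, and an initial reference such that the classical single exchange algorithm for polynomials of degree less than $n$ makes at least $2^{N/2}-1$ exchanges.*

Proof. We take the parameters from Lemma 5.1 and choose three further numbers $K$, $\zeta$, $\eta$, in this order.

*Choice of $K$.* The $k$-th pair of nodes and the auxiliary basis polynomials are

$$t(k,\vartheta)=(-1)^k\vartheta K^k,\quad \vartheta\in\{1,\delta_k\},\qquad e_l(t)=(-1)^{\lfloor l/2\rfloor}K^{-l(l-1)/2}\,t^{l-1},\quad 1\le l\le N.$$

At $t=t(k,\vartheta)$ we have $e_{l+1}/e_l=(-1)^{k+l}\vartheta K^{k-l}$. Hence $e_{k+1}/e_k=\vartheta$, while $e_l/e_k\to0$ as $K\to\infty$ for $l\ne k,k+1$.

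For a state $\theta$, let $Q_\theta=\sum_l\tilde C_le_l$ be the polynomial of degree less than $N$ such that $Q_\theta/e_k=\theta_kc_k$ at $t(k,\theta_k)$ for all $k$. As $K\to\infty$, these equations tend to the triangular system $\tilde C_k+\theta_k\tilde C_{k+1}=\theta_kc_k$, with $\tilde C_{N+1}=0$. Thus $\tilde C_k\to C_k$. At the unused node $t=t(k,\theta_k')$ we obtain

$$\tilde V_k:=\theta_k'c_k-\frac{Q_\theta(t)}{e_k(t)}\ \longrightarrow\ \theta_k'(c_k-C_{k+1})-C_k=V_k. \tag{5.2}$$

Fix $K$ so large that $\delta_kK>1$ for all $k$, and that $\tilde V_k$ has the sign of $V_k$ in every state visited. The pairs then span disjoint intervals.

*The nodes and the data.* Add two nodes just outside the interval spanned by the $k$-th pair, one on each side, at a small distance $\zeta^k$. We call these $2N$ nodes *guards*. Add also the nodes $y=2K^N$ and $y+\eta$. This gives $m$ nodes in all. Put

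$$\omega(t)=(t-y)\prod_{z\ \text{a guard}}(t-z).$$

The reference belonging to the state $\theta$ consists of the guards, the nodes $y$ and $y+\eta$, and the nodes $t(k,\theta_k)$. It has $n+1$ elements. Assign alternating signs $\chi$ to them. These signs do not depend on $\theta$, so that both nodes of the $k$-th pair receive the same sign $\chi_k$.

The number of pairs to the right of the $k$-th pair is $N/2-\lfloor k/2\rfloor$ for even $k$, and exceeds this expression by the even number $k-1$ for odd $k$. Each guard to the right of the pair reverses the signs of both $\chi_k$ and $\omega$. Therefore $\chi_k\omega$ has the sign $\pm(-1)^{\lfloor k/2\rfloor}$ on the $k$-th pair, where $\pm$ does not depend on $k$. Moreover, $t^{k-1}>0$ on that pair. We can thus choose the overall sign of $\chi$ so that

$$\chi_k\,\omega(t)\,e_k(t)>0\quad\text{at both nodes of the } k\text{-th pair, for all } k. \tag{5.3}$$

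Define $f=\chi$ at the guards, at $y$ and at $y+\eta$. At $t=t(k,\vartheta)$ define

$$f(t)=\chi_k+\vartheta c_k\,\omega(t)\,e_k(t).$$

*Choice of $\zeta$.* Consider the equations $f-p=\chi h$ on the reference belonging to $\theta$, and formally put $\eta=0$. The two equations at $y$ have opposite signs $\chi$, and they give $h=1$ and $p(y)=0$. The remaining equations then determine $p$ by interpolation. The system is therefore nonsingular, and its solution is $h=1$, $p=\omega Q_\theta$. By (5.2) and (5.3), at the unused node $t$ of the $k$-th pair we have

$$\chi_k\,(f(t)-p(t))-h=|\omega(t)e_k(t)|\,\tilde V_k. \tag{5.4}$$

The numbers $\tilde V_k$ do not depend on $\zeta$, while $|\omega(t)e_k(t)|$ is of exact order $\zeta^k$ as $\zeta\to0$. Fix $\zeta$ so small that, in every state visited, the absolute values of the quantities (5.4) are less than $1$ and strictly decrease with $k$.

*Choice of $\eta$.* The solution of a nonsingular system depends continuously on its coefficients. For small $\eta>0$, the following therefore holds in every state visited:

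- $h>0$, and the error at the unused node of the $k$-th pair has the sign $\chi_k$;
- the absolute error at this node exceeds $h$ exactly when $V_k>0$;
- among the nodes where it exceeds $h$, it is greatest for the least $k$.

The unused nodes of the pairs are the only nodes outside the reference. Hence the algorithm selects the same index $k$ as the switching process. The entering node is adjacent to its partner and has the same sign, so that it replaces the partner. Started from the reference belonging to $(1,\dots,1)$, the algorithm thus reproduces the process of Lemma 5.1.

Finally, each requirement on $1/K$, $\zeta$ or $\eta$ prescribes the sign of a rational function of that one parameter near zero, the earlier parameters being fixed. By Cramer's rule, the degrees and the lengths of the coefficients of these functions are polynomial in $N$, uniformly in the state. Cauchy's bound for the roots allows us to take for each parameter a power of $2$ with a polynomially bounded exponent. □
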